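# Saturation of Gaussian sparse residual trees and forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse residual tree (SRT) of Xu and Luo adds a few Gaussians at each node of a binary partition, with widths tied to the size of the node. It was proposed with the claim of exponential convergence for targets in Gaussian native spaces. We prove that it saturates at a finite algebraic order. Suppose that the $N$ data points are quasi-uniform, the shape factor is fixed, and each node has at most $K$ centers. Then every real-analytic target, other than a finite sum of polynomials times Gaussians, has error at least $cN^{-CK^{13}}$ on most of the domain, with any prescribed probability below one. This holds in every dimension, for arbitrary coefficients and stopping rules, and for sparse residual forests (SRFs) with a fixed number of trees. If shape parameters and centers are unrestricted, and a prediction uses $\mathcal O(\log N)$ Gaussians, the best uniform rate on a cube for trees with $N$ leaves and native space targets is $\exp(-\Theta((\log N)^{1+1/d}))$. One Gaussian per node attains it.

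## 1. Introduction

Radial basis function methods for scattered data face a conflict between accuracy and conditioning. A Gaussian of fixed width gives exponential convergence in its native space [14], but the matrices become nearly singular. Scaling the width with the spacing of the centers, which is called stationary approximation, keeps the matrices well conditioned but leaves an error floor [10]. Multilevel methods try to remove this floor by approximating the residual again at a finer scale.

The sparse residual tree of Xu and Luo [19] is an adaptive method of this kind. It bounds the condition number at every node and predicts in time $\mathcal O(\log N)$. From a sampling inequality, its authors obtain an error bound with leading factor $e^{C\log(h)/\sqrt h}$, where $h$ is the fill distance, and conclude that it converges exponentially. The bound also contains the residual at the data, which is not estimated. This raises three questions:

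- Can an SRT converge faster than every power of $h$?
- Would better coefficients, better centers or a forest change the answer?
- What accuracy is compatible with logarithmic prediction time?

We answer the first two negatively for Gaussian SRTs on quasi-uniform data, with a fixed shape factor, a bounded number of centers per node and a bounded number of trees (Theorems 5.2 and 5.3). The algebraic lower bound holds for each individual real-analytic target that is not a finite sum of polynomials times Gaussians. It applies to the constant function $1$, to every nonzero band-limited $L_2$ function, and to both test functions of [19, Section 6]. For the third question we find matching quasi-polynomial bounds on a cube (Theorem 5.4 and Example 6.2).

Saturation does not follow from counting the terms of a prediction. On a leaf there are about $\log N$ Gaussians, and that many suffice for superalgebraic accuracy. Nor does it follow from stationarity alone: Hubbert and Levesley [5] proved superalgebraic convergence for multilevel stationary Gaussian *convolution*. The obstruction is that many small cells inherit the same residual, and each has only a few Gaussians with which to correct it. We show that an inherited residual can be reduced drastically only near a short list of points. This list does not depend on the Gaussians chosen later, so a typical point gains only a bounded factor per scale, on average.

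Several earlier results are close. Levesley and Hubbert [7] give upper estimates for multilevel stationary Gaussian quasi-interpolation on periodic grids. Wenzel [18] proves saturation for a fixed kernel of finite smoothness. The stability barrier of Platte, Trefethen and Kuijlaars [11] for equispaced samples still permits root-exponential convergence. For untruncated Gaussians with free centers and widths, Hangelbroek and Ron [4] prove Besov rates, and Darrow [2] determines the sharp root-exponential rate for piecewise analytic functions on an interval. Darrow's lower bounds for these functions come from their singularities, whereas our targets may be entire. We know of no earlier saturation theorem for nonlinear multilevel Gaussian approximation of individual analytic functions.

Our main tool is the Wronskian factorization of Frobenius and Pólya [13]. It has been used to count zeros by Voorhoeve and van der Poorten [16], by Koiran, Portier and Tavenas [6], and by Binyamini et al. [1], who include Gaussian mixtures. We use it to control growth in the complex plane. The idea of cutting a signed Gaussian sum at a gap in its widths also appears in [2]. Theorem 5.4 uses the counting method of Warren [17].

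Section 2 fixes the notation. Sections 3 and 4 extract the properties of SRTs and SRFs that we need, and section 5 proves the lower bounds. Section 6 gives examples showing how far those bounds could be strengthened, and section 7 concludes.

## 2. Notation and Preliminaries

The domain $\Omega\subset\mathbb R^d$ is bounded and convex, with nonempty interior. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\#$ for cardinality, and $B(x,r)$ for an open ball. A set $X\subset\Omega$ of $N\ge2$ points is *$\Lambda$-quasi-uniform* if

$$h:=\sup_{x\in\Omega}\operatorname{dist}(x,X)\le\Lambda N^{-1/d},\qquad |x-x'|\ge\Lambda^{-1}N^{-1/d}\quad(x\ne x'\in X).$$

A *Gaussian* is a function $e^{-\delta^2|x-\chi|^2}$ with shape parameter $\delta>0$ and center $\chi\in\mathbb R^d$. It is extended holomorphically to $\mathbb C^d$. The exceptional class is

$$\mathcal E=\Big\{\sum_{k=1}^n p_k(x)e^{-\delta_k^2|x-\chi_k|^2}:\ n\ge0,\ p_k\text{ polynomials},\ \delta_k>0,\ \chi_k\in\mathbb R^d\Big\}.$$

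Its members vanish at infinity and have entire Fourier transforms. This excludes the targets named in the introduction.

For a function of one complex variable, put $\|H\|_{w,r}=\max_{|z-w|\le r}|H(z)|$ and $\|H\|_r=\|H\|_{0,r}$. Besides Hadamard's three circles theorem, we use three classical results.

**Factorization** [13]. Let $u_1,\dots,u_D$ be linearly independent entire functions, with Wronskians $W_k=W(u_1,\dots,u_k)$ and $W_0=1$. Then

$$\frac{W(u_1,\dots,u_D,H)}{W_D}=(\partial-\rho_D)\cdots(\partial-\rho_1)H,\qquad \rho_k=\frac{W_k'}{W_k}-\frac{W_{k-1}'}{W_{k-1}}.\tag{2.1}$$

**Cartan's estimate** ([8, Chapter I, Theorem 11], applied about a maximum point). Let $H$ be holomorphic near $|z|\le16r$, with $\|H\|_{16r}\le e^\Delta\|H\|_r$ and $\Delta\ge1$. For $0<\varepsilon<1$ and an absolute constant $C$,

$$|H|\ge(\varepsilon/C)^{C\Delta}\|H\|_r\quad\text{on }(-r,r),\text{ outside a set of measure }\varepsilon r.\tag{2.2}$$

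**Sign patterns** ([12, 17]; see [9, Theorem 6.2.1]). A list of $M\ge k$ real polynomials of degree at most $D$ takes at most $(CDM/k)^k$ sign patterns in $\{-,0,+\}^M$ on $\mathbb R^k$, where $C$ is absolute.

All random objects are assumed measurable.

## 3. Sparse residual tree

### 3.1. The model

A *residual tree* is a finite binary tree of convex cells $\Omega_v$. The root cell is $\Omega$, and children are obtained by cutting a cell with a hyperplane. Each node carries a linear combination $s_v$ of Gaussians with a common shape parameter $\delta_v$. The prediction is

$$s(x)=\sum_{v:\,x\in\Omega_v}s_v(x).$$

Fix the shape factor $\omega_3\in(0,1)$ of [19] and put $\lambda=\sqrt{-\ln\omega_3}$. By an *SRT with at most $K$ centers per node* we mean a possibly random residual tree with the following properties.

1. The set $X_v=X\cap\Omega_v$ has at least two points. It has a subsample $S_v$ containing a pair of points which, given the construction so far, is uniformly distributed among the pairs of $X_v$.
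2. The function $s_v$ has at most $K$ centers, all in $\Omega_v$. Its shape parameter is $\delta_v=\lambda/\max_{x\in S_v}|x-\overline{S_v}|$, where $\overline{S_v}$ is the mean of $S_v$. Hence
$$\lambda\le\delta_v\operatorname{diam}S_v\le2\lambda.\tag{3.1}$$
3. If $v$ is split, the cut has normal $x_b-x_a$, where $x_a\in S_v$ and $x_b$ is a point of $S_v$ farthest from $x_a$. Each child receives at least one fifth of $X_v$.

The first property covers both $S_v=X_v$ and the random sparsification of [19]. The third covers its median splitting and its random splitting between the 37th and 62nd percentiles, with ties disregarded as they are there. Nothing is assumed about the coefficients, the selection of centers or the stopping rule.

### 3.2. Number of centers

The exploration in [19] stops when the diagonal of a QR factor indicates a condition number above $\omega_1$. This bounds $K$.

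**Lemma 3.1.** *Let $\Phi=QR$ be the matrix of values on $S_v$ of $k$ Gaussians with shape parameter $\delta_v$ and centers in $S_v$. If $\max_l|R_{ll}|\le\omega_1\min_l|R_{ll}|$, then $k\le C(\log2\omega_1)^d$, where $C$ depends only on $d$ and $\omega_3$.*

*Proof.* In the variable $\delta_v(x-\overline{S_v})$, the set $S_v$ lies in a ball of radius $\lambda$. By Cauchy's estimates, every column is approximated entrywise within $C2^{-n}$ by a polynomial of degree below $n$. These polynomials form a space of dimension at most $n^d$.

Take $n=\lfloor(k/2)^{1/d}\rfloor$. All singular values of $\Phi$ are at most $\sqrt{k\,\#S_v}$, and at least half of them are at most $C2^{-n}\sqrt{k\,\#S_v}$. Their product is $\prod_l|R_{ll}|$. Every entry of $\Phi$ is at least $\omega_3^4$, so $|R_{11}|\ge\omega_3^4\sqrt{\#S_v}$. Taking geometric means gives $\omega_3^4/\omega_1\le C\sqrt k\,2^{-n/2}$, and the claim follows. ∎

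Keeping the center that triggers the test, or insisting on at least $d+3$ centers, changes only the constant.

### 3.3. Stationarity

The model is invariant under dilation, so we assume $\operatorname{diam}\Omega<\lambda$ when discussing SRTs. On quasi-uniform data, (3.1) then gives

$$1<\delta_v\le CN^{1/d}.\tag{3.2}$$

**Definition 3.1.** An *expansion* is a possibly random finite sum

$$s(x)=\sum_\iota\mathbf 1_{\Omega_\iota}(x)\,\alpha_\iota e^{-\delta_\iota^2|x-\chi_\iota|^2},\qquad\delta_\iota>1.$$

A term is *active* at the points of $\Omega_\iota$. It belongs to *octave* $j\ge1$ if $2^{j-1}<\delta_\iota\le2^j$. A point $x$ is *$(j,y)$-regular* if

- at most $y$ terms of octave $j$ are active at $x$;
- their centers are within $2^{-j+y}$ of $x$;
- $B(x,2^{-j-y})\subset\Omega$, and the same terms of octaves at most $j$ are active at all points of this ball.

The expansion is *$K$-stationary* if, for $x$ uniformly distributed in $\Omega$ and independent of $s$,

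$$\Pr\{x\text{ is not }(j,y)\text{-regular}\}\le2e^{-y/K}\qquad(j\ge1,\ y\ge0).$$

The definition tolerates occasional thin cells and unrepresentative subsamples. We therefore need no assumption of shape regularity.

**Proposition 3.1.** *An SRT with at most $K\ge1$ centers per node on $\Lambda$-quasi-uniform data is $CK$-stationary, where $C$ depends only on $\Omega$, $\Lambda$ and $\omega_3$.*

*Proof.* Fix $j\ge1$ and $t\ge1$, and put

$$\ell_v=(\#X_v/N)^{1/d},\qquad\tau_v=j+\log_2\ell_v,\qquad\xi_v=2^{-t-|\tau_v|/(8d)},\qquad\varrho_v=\xi_v^2\ell_v.$$

From parent to child, $\ell_v$ is multiplied by a factor in $[5^{-1/d},(4/5)^{1/d}]$. Along any path, therefore, $\sum\xi_v\le C2^{-t}$, and $\varrho_v$ decreases with bounded consecutive ratios.

A data point has at most $CN\rho^d$ other data points within distance $\rho$. So the conditional probability that $\operatorname{diam}S_v<\xi_v\ell_v$ is at most $C\xi_v$.

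The width $w$ of $\Omega_v$ normal to its cut is at least $\frac12\operatorname{diam}S_v$. Every section parallel to the cut has area at most $d|\Omega_v|/w$, because $\Omega_v$ contains two cones over that section with total height $w$. Hence the points within $\xi_v\operatorname{diam}S_v$ of the cut occupy a fraction at most $4d\xi_v$ of the cell.

Sum these bounds along the path of $x$, and discard the $2^{-2t}$-neighborhood of $\partial\Omega$. Outside an event of probability $C2^{-t}$, every node on the path satisfies

$$\operatorname{diam}S_v\ge\xi_v\ell_v,\qquad B(x,\varrho_v)\subset\Omega_v.\tag{3.3}$$

We next bound $d_v=\operatorname{diam}\Omega_v$. Suppose first that $\varrho_v\ge4h$. The copy of $\Omega_v$ shrunk by one half about $x$ is covered by the closed balls of radius $h$ about $X_v$, so $|\Omega_v|\le C\ell_v^d$. Convexity gives $|\Omega_v|\ge c\varrho_v^{d-1}d_v$. Hence

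$$d_v\le C\xi_v^{-2d}\varrho_v.\tag{3.4}$$

If $\varrho_v<4h$, let $u$ be the last ancestor with $\varrho_u\ge4h$, or the root if there is none. Then (3.4) holds at $u$, since it is trivial at the root, and $\varrho_u\le Ch\le C\ell_v$. It follows that $\ell_u/\ell_v\le C\xi_u^{-2}$, and so

$$\xi_v\le\xi_u(\ell_u/\ell_v)^{1/(8d)}\le C\xi_u^{1/2}.$$

Since $d_v\le d_u$, in both cases $d_v\le C\xi_v^{-4d}\ell_v$. By (3.1) and (3.3), the numbers $d_v$ and $1/\delta_v$ are thus within a factor $2^{Ct+|\tau_v|/2}$ of $\ell_v=2^{\tau_v-j}$.

If $\delta_v$ is in octave $j$, this forces $|\tau_v|\le Ct$. There are at most $Ct$ such nodes on the path, and they have $d_v\le2^{-j+Ct}$.

Finally, let $v$ be the first node on the path with $\tau_v\le-C't$, or the leaf if there is none. In the first case, $d_v<\lambda2^{-j}$ when $C'$ is large, so all descendants of $v$ have shape parameters above $2^j$. In both cases the active terms of octaves at most $j$ are the same throughout $\Omega_v$, and $\varrho_v\ge2^{-j-Ct}$.

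Thus $x$ is $(j,CKt)$-regular outside an event of probability $C2^{-t}$. Enlarging the constant gives the claim. ∎

## 4. Sparse residual forest

An SRF consists of $n_t$ SRTs $s^{(1)},\dots,s^{(n_t)}$. At each point it discards some of their predictions and averages the rest. The rule for discarding will not matter. We use only that

$$s_{\rm SRF}(x)\in\{s^I(x):\emptyset\ne I\subset\{1,\dots,n_t\}\},\qquad s^I=\frac1{\#I}\sum_{i\in I}s^{(i)}.\tag{4.1}$$

**Proposition 4.1.** *If every tree satisfies the assumptions of Proposition 3.1, then each $s^I$ is $CK$-stationary, where $C$ now depends also on $n_t$.*

*Proof.* A point that is $(j,y/n_t)$-regular for every tree is $(j,y)$-regular for $s^I$. Apply a union bound and enlarge the constant. ∎

## 5. Theory

### 5.1. Stability properties

We need to bound the cancellation between Gaussians of different scales. The bounds must allow arbitrarily large coefficients and arbitrarily close centers. We begin in one complex variable.

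An *$m$-sum* is a function $\sum c_ke^{q_k}$ with at most $m$ terms and *exponents* $q_k(z)=-a_kz^2+b_kz$, where $a_k,b_k\in\mathbb C$. Given $m\ge1$, $T\ge1$ and $0<r\le1/20$, put

$$\mu=5m^3,\qquad\eta=\frac r{10\mu},\qquad E=e^{C_0T}(\mu T/r)^{C_0\mu},$$

where $C_0$ is a sufficiently large absolute constant.

An operator $\mathcal L=(\partial-\rho_D)\cdots(\partial-\rho_1)$ with rational $\rho_k$ is *admissible*, with exponents $q_1,\dots,q_D$, if $D\le\mu$, if $|a_k|,|b_k|\le1/r$, and if there is a list $Z$ of at most $\mu$ points such that

$$|\rho_k(z)-q_k'(z)|\le1+\sum_{\zeta\in Z}\frac1{|z-\zeta|}\qquad(|z|\le2T).\tag{5.1}$$

**Lemma 5.1.** *If an entire function $H$ is annihilated by an admissible operator and $|z_0|,|z_1|\le T$, then*

$$\|H\|_{z_1,16r}\le E\exp\Big(\int_{[z_0,z_1]}\max_k\operatorname{Re}(q_k'\,dz)\Big)\|H\|_{z_0,r}.$$

*Proof.* Put $H_0=H$, $H_k=(\partial-\rho_k)H_{k-1}$ and $\mathbf H=(H_0,\dots,H_{D-1})$. Suppose that $|w|\le T+18r$ and $\operatorname{dist}(w,Z)\ge\eta$. Then $|\rho_k|\le CT\mu^2/r$ on $|z-w|\le\eta/2$. Cauchy's estimate on discs whose radii decrease in steps of $\eta/(2\mu)$ gives

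$$|H_k(w)|\le(CT\mu^2/r)^k\|H\|_{w,\eta/2}\qquad(0\le k\le D).\tag{5.2}$$

Since $H_{k-1}'=\rho_kH_{k-1}+H_k$, along a path parametrized by arc length $t$ we have

$$\frac d{dt}|\mathbf H|\le\big(1+\max_k\operatorname{Re}(\rho_k\dot z)\big)|\mathbf H|+|\mathcal LH|.\tag{5.3}$$

Neither inequality uses $\mathcal LH=0$.

Because $2\eta\mu<r/4$, there is a line parallel to $[z_0,z_1]$, displaced from it by at most $r/4$, that stays at distance at least $\eta$ from $Z$. If $z_0=z_1$, any direction may be used. For the same reason, some circle about $z_1$ with radius in $[16r,17r]$ stays at distance at least $\eta$ from $Z$. Follow the line from the displaced $z_0$ to the displaced $z_1$, continue to the circle, and go once around it.

The part of this path within distance $\rho$ of any point has length at most $C\rho$. So the right side of (5.1) has integral at most $CT+C\mu\log(T/\eta)$. The displacement changes each $q_k'$ by at most $1/2$. The last two pieces of the path have length at most $Cr$, and $|q_k'|\le5T/r$ on them.

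Apply (5.2) at the starting point and integrate (5.3). This gives the stated bound on the circle, and the maximum principle completes the proof. ∎

We next construct operators that also annihilate a polynomial $P$ of degree at most $n$, with an order independent of $n$. Let

$$V=\operatorname{span}\{z^kP^{(l)}:0\le k\le m^2,\ 0\le l\le m\},\qquad\dim V\le4m^3.$$

Choose a basis of $V$, and let $U_k$ be the Wronskian of its first $k$ members. The zeros of $\prod_kU_k$, with multiplicity, form a *critical list* $Z(P,m)$. It has at most

$$\nu=16m^6(n+m^2)$$

members. Affine changes of variable carry critical lists to critical lists. We call $P$ *$m$-quiet* if it has a critical list with no point in $|z|<2\nu$. The zero polynomial is $m$-quiet.

**Lemma 5.2.** *Let $G$ be an $m$-sum with $|a_k|,|b_k|\le1/r$. Then $G$ is annihilated by an admissible operator $\mathcal L_G$ with the same exponents. If $T\le m^3$ and $P$ is $m$-quiet, then $P-G$ is annihilated by an admissible operator each of whose exponents is zero or an exponent of $G$.*

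*Proof.* Merge terms with equal exponents and apply (2.1). The Wronskians are $p_ke^{q_1+\dots+q_k}$, where $p_k$ is a nonzero polynomial of degree at most $k(k-1)/2$. Thus

$$\rho_k=q_k'+p_k'/p_k-p_{k-1}'/p_{k-1}.$$

The zeros of $\prod p_k$, at most $m^3$ in number, serve as $Z$.

Let $p$ be the last of the $p_k$. Expanding the determinant in (2.1) shows that $p\mathcal L_G$ has polynomial coefficients of degree at most $m^2$. Hence $p\mathcal L_G(P-G)\in V$, whatever $G$ is.

By (2.1), $V$ is annihilated by a product $\mathcal M$ of factors $\partial-\sigma_k$, where $\sigma_k=U_k'/U_k-U_{k-1}'/U_{k-1}$. On $|z|\le2T$ we have $|\sigma_k|\le\nu/(2\nu-2T)\le1$. The operator $p^{-1}\mathcal Mp\,\mathcal L_G$ annihilates $P-G$. It has order at most $5m^3$ and its new factors are $\partial-\sigma_k+p'/p$, so it is admissible. ∎

**Lemma 5.3.** *Let $F$, $G$ and $H=F+G$ be entire and annihilated by admissible operators, and let $|z_1|\le T$. Suppose that, along $[0,z_1]$,*

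- *$\int\max_k\operatorname{Re}(q_k'dz)\le\Theta$ for the operator of $F$;*
- *$\int\max_k\operatorname{Re}(q_k'dz)\le\Theta+\Delta$ for the operator of $H$;*
- *$\int\min_k\operatorname{Re}(q_k'dz)\ge\Theta+\log(2E^2)$ for the operator of $G$.*

*Then $\|F\|_{16r}\le(2E+e^\Delta)\|H\|_r$.*

*Proof.* Apply Lemma 5.1 to $G$ from $z_1$ to $0$, and to $F$ and $H$ from $0$ to $z_1$:

$$\|G\|_{16r}\le\frac{e^{-\Theta}}{2E}\big(\|F\|_{z_1,r}+\|H\|_{z_1,r}\big)\le\tfrac12\|F\|_r+\tfrac12e^\Delta\|H\|_r.$$

The same lemma gives $\|H\|_{16r}\le E\|H\|_r$. Add the two estimates and absorb $\frac12\|F\|_r$. ∎

From now on $m\ge m_0$, a sufficiently large absolute constant. The next proposition limits the gain from one level of refinement.

**Proposition 5.1.** *Let $2^{-m}\le r\le1/20$, let $0\le a\le1$, and let $P$ be $m$-quiet. Let $G^-$ and $G^+$ have together at most $m$ terms, with real $a_k,b_k$ and $|b_k|\le1/r$. Suppose that $0\le a_k\le a$ in $G^-$ and $a+1/m\le a_k\le1$ in $G^+$. Then*

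$$\|P-G^-\|_{16r}\le e^{2m^6}\|P-G^--G^+\|_r.$$

*Proof.* Take $T=m^3$, so that $\log E\le Cm^4$. On $z=\mathrm it$ we have $\operatorname{Re}(q_k'dz)=2a_kt\,dt$. Apply Lemmas 5.2 and 5.3 with $F=P-G^-$, $G=-G^+$, $z_1=\mathrm iT$, $\Theta=aT^2$ and $\Delta=T^2$. The third hypothesis holds because $T^2/m=m^5\ge\log(2E^2)$. ∎

The remaining results of this subsection will start an induction over the scales. Consider sums with at most $m$ terms of the form

$$G(z)=\sum_kc_ke^{-a_k(z-\chi_k)^2},\qquad1\le a_k\le2^m,\quad-m\le\chi_k\le m.\tag{5.4}$$

Two terms are *separated* if $|\log(a_k/a_l)|\ge1/m$ or $|\chi_k-\chi_l|\ge1/m$. For a set $I$ of terms, $G_I$ denotes their sum.

**Proposition 5.2.** *Let $G$ have the form (5.4), and let $r=4^{-m}$. If every term in $I$ is separated from every term outside $I$, then $\|G_I\|_r\le e^{m^{90}}\|G\|_r$.*

*Proof.* Order the numbers $\log a_k$, and cut the list into groups at every gap of length at least $m^{-13}$. Each group has diameter at most $m^{-12}$.

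Remove the groups one at a time, starting from the top. Each time, rescale so that the largest remaining $a_k$ is $1$. The gap below the top group is then at least $m^{-14}$. Proposition 5.1 applies with $P=0$ and with $m^{14}$ in place of $m$, its condition on $b_k$ being $2a_k|\chi_k|r\le1$. Hence the sum of each group has norm at most $2e^{2m^{85}}\|G\|_r$.

Now fix a group, and let $a$ be its least $a_k$. Multiply its sum by $e^{az^2}$, which changes norms on $|z|\le r$ by a factor at most $e$, and substitute $z=m^3u/a$. The new exponents are

$$q_k(u)=-\frac{(a_k-a)m^6}{a^2}u^2+\frac{2a_km^3\chi_k}au,$$

and the new radius lies in $[4^{-m}m^{-3},2^{-m}]$. Take $T=m^4$, so that $\log E\le Cm^4$. Since $a_k/a\le1+2m^{-12}$, we have $|q_k'-2m^3\chi_k|\le1$ on $[0,T]$.

Cut the ordered centers of the group into blocks at every gap of length at least $m^{-2}$. Across a cut, the values of $q_k'$ differ by at least $m$. Apply Lemma 5.3 with $z_1=T$ and $\Delta=4m^8$. It bounds the sum to the left of any cut by $e^{5m^8}$ times the norm of the group, and so it bounds each block by twice that amount.

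No two terms of a block are separated. Thus $I$ is a union of at most $m$ blocks, and the result follows. ∎

**Proposition 5.3.** *Let $M\ge1$ and $0<\varrho\le1$, and let $m$ be sufficiently large in terms of $M$ and $\varrho$. Let $f$ be holomorphic and bounded by $M$ in the $\varrho$-neighborhood of a real segment $[0,t]$, where $|t|\le M$. Let $G$ and $G^*$ have the form (5.4), with at most $m$ terms together, and suppose that*

$$\|f-G\|_{0,2^{-m}}\le e^{-m^{100}},\qquad\|f-G^*\|_{t,2^{-m}}\le e^{-m^{100}}.$$

*If a set $I$ of terms of $G$ is separated from the other terms of $G$ and from all terms of $G^*$, then $|G_I(0)|\le e^{-m}$.*

*Proof.* Take $T=m$ and $r=4^{-m}$, so that $\log E\le Cm^4$. Let $\mathcal D=p\mathcal L_{G^*}$ be the operator with polynomial coefficients from the proof of Lemma 5.2, normalized so that $p=\prod(z-\zeta)/(1+|\zeta|)$. At points of $|z|\le2T$ at distance at least $\eta$ from $Z$,

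$$(\eta/4T)^\mu\le|p|\le(2T)^\mu.$$

For $|w|\le T$, choose a circle about $w$ with radius in $[17r,18r]$ that stays at distance at least $\eta$ from $Z$. By (5.2) and the maximum principle,

$$\|\mathcal DH\|_{w,17r}\le E^2\|H\|_{w,20r}\tag{5.5}$$

for every $H$ holomorphic near the larger disc.

Thus $|\mathcal Df|\le ME^2$ in the $\varrho/2$-neighborhood of the segment. Since $\mathcal DG^*=0$, we also have $\|\mathcal Df\|_{t,17r}\le E^2e^{-m^{100}}$.

Apply the three circles theorem about $t$ with radii $17r$, $\varrho/8$, $\varrho/4$. The inner circle receives an exponent of at least $1/(2m)$. A bounded number of further applications, with radii $\varrho/16$, $\varrho/8$, $\varrho/4$, carries the estimate along the segment to $0$. Together with (5.5) for $f-G$, this gives

$$\|\mathcal DG\|_{17r}\le2ME^2e^{-cm^{99}},\qquad c=c(M,\varrho)>0.$$

Take the path of Lemma 5.1 for $\mathcal L_{G^*}$ with $z_0=z_1=0$. The Wronskian does not vanish at its starting point. So there is a combination $\widetilde G$ of the Gaussians of $G^*$ for which the vector $\mathbf H$ associated with $H=G-\widetilde G$ vanishes there. Integrating (5.3) and using the lower bound on $|p|$, we obtain

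$$\|G-\widetilde G\|_r\le E^2\|\mathcal DG\|_{17r}\le2ME^4e^{-cm^{99}}.$$

Now apply Proposition 5.2 to $G-\widetilde G$. ∎

We return to $d$ variables. Let $\Sigma_m$ be the set of combinations of at most $m$ Gaussians with $1\le\delta\le m$ and $|\chi|\le m$. The next lemma is the only place where the exceptional class enters the proof.

**Lemma 5.4.** *Let $f\notin\mathcal E$ be real-analytic in the interior of $\Omega$. For each $m$,*

$$\sup_{G\in\Sigma_m}|\{x\in\Omega:|f(x)-G(x)|<c\}|\to0\qquad(c\to0).$$

*Proof.* Otherwise there are $G_n\in\Sigma_m$ with $|f-G_n|<1/n$ on sets whose measures are bounded below. Pass to a subsequence along which all shape parameters and centers converge. Grouping the terms by their limits, write $G_n=\sum_kg_kH_{n,k}$. Here the $g_k$ are distinct fixed Gaussians, and each $H_{n,k}$ is a combination of at most $m$ exponentials of quadratic polynomials that tend to zero.

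Fix $R\ge1$. For each unit vector $u\in\mathbb C^d$, apply Lemmas 5.1 and 5.2 to $\zeta\mapsto H_{n,k}(20R\zeta u)$, with $T=1$, $r=1/20$ and $z_0=z_1=0$. For large $n$ this gives

$$\max_{|z|\le16R}|H_{n,k}|\le E\max_{|z|\le R}|H_{n,k}|,\tag{5.6}$$

where $E$ depends only on $m$.

Put $M_n=1+\max_k\max_{|z|\le1}|H_{n,k}|$. Along a further subsequence, $1/M_n\to t$ and $H_{n,k}/M_n\to p_k$ locally uniformly on $\mathbb C^d$. The limits $t$ and $p_k$ are not all zero. Each $p_k$ satisfies (5.6) for all $R\ge1$, so it is a polynomial.

The points that lie in infinitely many of our sets have positive measure, and $tf=\sum p_kg_k$ at these points. By analyticity the identity holds throughout the interior of $\Omega$. If $t>0$, then $f\in\mathcal E$. If $t=0$, we contradict the linear independence of distinct Gaussians over the polynomials. ∎

### 5.2. Error estimates for SRTs

**Theorem 5.1.** *Let $f\notin\mathcal E$ be real-analytic in the interior of $\Omega$, let $K\ge1$, and let $0<\varepsilon<1$. There is $c=c(f,\Omega,K,\varepsilon)>0$ such that, for every integer $L\ge1$ and every $K$-stationary expansion $s$ with shape parameters at most $2^L$,*

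$$\Pr\big\{|f(x)-s(x)|<c\exp(-CK^{13}L/\varepsilon)\big\}\le\varepsilon.$$

*Here $x$ is uniform in $\Omega$ and independent of $s$, and $C$ is an absolute constant.*

*Proof.* It suffices to obtain the probability $6\varepsilon$. All lines below are parallel to the first coordinate vector $e_1$. At a point $x$, norms refer to the restrictions $z\mapsto H(x+ze_1)$.

*Step 1: residuals.* The numbers $\delta^2$ of the terms of octave $j$ active at $x$ divide $[4^{j-1},4^j]$ into intervals. Let $\theta_j$ be the left endpoint of the first longest interval. If $x$ is $(j,y)$-regular, this gap has length at least $3\cdot4^{j-1}/(y+1)$.

Let $G_j$ be the sum of the active terms with $\delta^2\le\theta_j$, regarded as an entire function, and put $R_j=f-G_j$. These functions depend on $x$ only through the active terms of octaves at most $j$.

*Step 2: avoiding the critical lists.* Let $y\ge y_0$ be an integer, where $y_0$ is a large absolute constant. Divide every line into intervals of length $2^{-i-y-3}$.

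If an interval contains an $(i,y)$-regular point, then it lies in $\Omega$, and $R_i$ is the same function for all its points. Let $P_{i,y}$ be the Taylor polynomial of degree $2^y$ of this function along the line, about the midpoint. Form $Z(P_{i,y},9y^2)$, choosing the basis by a fixed rule. This list has at most $\nu\le2^{2y}$ members.

Call an $(i,y)$-regular point *$(i,y)$-critical* if it is within $2^{-i-4y}$ of the list of its interval. Such points occupy a fraction at most $2^{4-y}$ of that interval.

Let $y_i=y_i(x)$ be the least integer, at least $y_0$, such that $x$ is $(i,y)$-regular and not $(i,y)$-critical for every integer $y\ge y_i$. Then $\Pr\{y_i>y\}\le Ce^{-y/(2K)}$ for all $y\ge0$. Put

$$\bar y_j=\sup_{i\ge1}\big(y_i-|i-j|/100\big).$$

This sequence is Lipschitz with constant $1/100$, and

$$\mathbb E\,\bar y_j^{12}\le\sum_i\mathbb E\,(y_i-|i-j|/100)_+^{12}\le CK^{13}.\tag{5.7}$$

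Choose $y_*=y_*(K,\varepsilon)$ so that $\Pr\{\bar y_j>y_*\}\le\varepsilon$ for each $j$.

Let $\mathcal A$ be the event $\bar y_1\le y_*$. On $\mathcal A$ we have $\bar y_j\le y_*+j/100$, so the active centers of octave $j$ are within $2^{y_*-0.99j}$ of $x$. Moreover, $x$ lies in the compact convex set of points of $\Omega$ at distance at least $2^{-1-y_*}$ from $\partial\Omega$. Choose $0<\varrho\le1$ and $M\ge\max(1,\operatorname{diam}\Omega)$ so that $f$ is holomorphic and bounded by $M$ in the complex $\varrho$-neighborhood of this set.

*Step 3: the starting scale.* By Fubini's theorem, there is $\varepsilon'>0$ such that a subset of $\Omega$ meeting every line in a set of diameter at most $\varepsilon'$ has relative measure at most $\varepsilon$. Fix $j_1\ge3$ with $2^{y_*-0.99(j_1-1)}\le\varepsilon'/4$.

On $\mathcal A$, the function $G_{j_1}$ belongs to a fixed class $\Sigma_m$, and it is the same for all points of a ball of fixed radius about $x$. So each realization of $s$ gives only a bounded number of such functions. Lemma 5.4 provides $c_1>0$ such that

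$$\Pr\{\mathcal A\text{ holds and }|R_{j_1}(x)|<c_1\}\le\varepsilon.\tag{5.8}$$

Choose an even integer $j_0\ge100y_*$, sufficiently large in terms of all the constants introduced so far. It does not depend on $s$ or $L$. Put $m_*=j_0^2$ and

$$Y_j=\max\{\bar y_j,(2j_0-j)/100\},\qquad r_j=2^{-j-Y_j-1},\qquad A_j=\|R_j\|_{r_j}\quad(j\ge j_0/2).$$

The sequence $Y_j$ is again Lipschitz with constant $1/100$. On $\mathcal A$ it satisfies $Y_j\le\max(j,j_0)/50$.

We record how Proposition 5.1 applies at octave $j$. After the substitution $z=2^{-j}u$, the radius $r_j$ becomes $r=2^{-Y_j-1}$. An active term of octave $l\le j$ then has a real exponent with

$$0<a\le1,\qquad|b|\le2^{1+l-j+Y_l}\le1/r.\tag{5.9}$$

The values of $a$ in $G_j-G_{j-1}$ exceed those in $G_{j-1}$ by at least $3/(16(Y_{j-1}+1))$.

We claim that, outside an event of probability $3\varepsilon$, the event $\mathcal A$ holds and

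$$A_{j_0}\ge\exp(-m_*^{100}).\tag{5.10}$$

Suppose that $x$ and $x^*$ lie on one line, that $|x-x^*|\ge\varepsilon'$, and that both satisfy $\mathcal A$ and violate (5.10). Apply Proposition 5.3, with $m=m_*$, to their two functions $G_{j_0}$. Let $I$ consist of the terms of $G_{j_0}-G_{j_1}$ at $x$. These terms have octave at least $j_1$, and for large $j_0$ they are separated from all the others:

- from the terms of $G_{j_1}$ at $x$, by the gap above $\theta_{j_1}$;
- from the terms at $x^*$ of octave at most $j_1-2$, by a factor of $4$ in $\delta^2$;
- from the remaining terms at $x^*$, because the centers, projected onto the line, differ by at least $\varepsilon'/2$.

It follows that $|R_{j_1}(x)|\le2e^{-m_*}<c_1$. Hence the points that satisfy $\mathcal A$ and $|R_{j_1}(x)|\ge c_1$ but violate (5.10) meet each line in a set of diameter at most $\varepsilon'$. With (5.8), this proves the claim.

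From now on assume $\mathcal A$ and (5.10). Proposition 5.1, with $P=0$ and $m=m_*$, gives $\|G_{l-1}\|_{r_{l-1}}\le e^{2m_*^6}\|G_l\|_{r_l}$ for $j_0/2<l\le j_0$. Therefore

$$A_l\le M+e^{2j_0m_*^6}(M+A_{j_0})\le\exp(2m_*^{100})A_{j_0}\qquad(j_0/2\le l\le j_0).\tag{5.11}$$

*Step 4: induction over the octaves.* With $C_1=3\cdot81^6$, we prove that

$$A_{j-1}\le\|R_{j-1}\|_{16r_j}\le\exp(C_1Y_j^{12})A_j\qquad(j>j_0).\tag{5.12}$$

The first inequality holds because $r_{j-1}\le16r_j$. For the second, assume (5.12) for all smaller indices above $j_0$, and put

$$y=\lceil2Y_j\rceil,\qquad i=j-8y,\qquad m=9y^2.$$

Then $i\ge j/2$, and $Y_l\le y$ for $i\le l\le j$. In particular $y\ge y_i$, so $P=P_{i,y}$ is defined. In the variable $u=2^jz$, its critical list is at distance at least $2^{4y}\ge2\nu$ from the origin. Thus $P$ is $m$-quiet.

The sums $G^-=G_{j-1}-G_i$ and $G^+=G_j-G_{j-1}$ have together at most $(8y+1)y\le m$ terms. By (5.9) and the gap estimate following it, Proposition 5.1 gives

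$$\|P-G^-\|_{16r_j}\le e^{2m^6}\|P-G^--G^+\|_{r_j}.$$

The center of the Taylor expansion is within $r_i/8$ of $x$, and $16r_j\le r_i/8$. Cauchy's estimates on a disc of radius $7r_i/8$ therefore give

$$\|R_i-P\|_{16r_j}\le A_i\sum_{k>2^y}(2/7)^k\le A_i\exp(-2^y).$$

Since $R_{j-1}=R_i-G^-$ and $R_j=R_i-G^--G^+$, we obtain

$$\|R_{j-1}\|_{16r_j}\le e^{2m^6}\big(A_j+2A_i\exp(-2^y)\big).\tag{5.13}$$

If $i<j_0$, then $y\ge Y_{j_0}\ge j_0/100$, so $2m_*^{100}\le2^{y-1}$ for large $j_0$. In either case, (5.11) and the induction hypothesis give

$$A_i\le\exp(2^{y-1}+8C_1y^{13})A_{j-1}.$$

For $y_0$ large enough, $2\exp(2m^6+8C_1y^{13}-2^{y-1})\le\frac12$. The term containing $A_i$ in (5.13) is then at most $\frac12A_{j-1}$ and can be absorbed on the left. Since $m\le81Y_j^2$, this proves (5.12).

*Step 5: pointwise errors.* Put $J=L+2j_0$. Then $R_{J-1}=R_J$, and this function equals $f-s$ on the real interval of radius $r_J$ about $x$. By (5.7), outside a further event of probability $2\varepsilon$,

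$$Y_J=\bar y_J\le y_*,\qquad\sum_{j\le J}\bar y_j^{12}\le CK^{13}J/\varepsilon.$$

Call $x$ *good* if it lies outside all the events excluded so far. For a good point, (5.10) and (5.12) give

$$A_J\ge c_2\exp(-CK^{13}L/\varepsilon),\qquad\|R_J\|_{16r_J}\le\exp(C_1y_*^{12})A_J,$$

where $c_2>0$ is independent of $s$ and $L$. By (2.2), for a suitable $c>0$, the inequality $|f-s|<c\exp(-CK^{13}L/\varepsilon)$ holds on a fraction at most $\varepsilon/2$ of the interval about $x$.

On a fixed line, any compact set of good points is covered by finitely many of these intervals, which lie in $\Omega$ and can be chosen with overlap at most two. So the good points with small error occupy a fraction at most $\varepsilon$ of each chord of $\Omega$. Fubini's theorem completes the proof. ∎

By (3.2), an SRT has $L\le C\log N$. Proposition 3.1 and Theorem 5.1 therefore give the following result.

**Theorem 5.2.** *Let $f\notin\mathcal E$ be real-analytic in the interior of $\Omega$. Fix $\Lambda$, $\omega_3$, $K\ge1$ and $0<\varepsilon<1$. There is $c>0$ such that every SRT with at most $K$ centers per node, on any $\Lambda$-quasi-uniform set of $N$ points, satisfies*

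$$\Pr\{|f(x)-s_{\rm SRT}(x)|\ge cN^{-\beta}\}\ge1-\varepsilon,\qquad\beta=CK^{13}.$$

*The constant $C$ depends only on $\Omega$, $\Lambda$, $\omega_3$ and $\varepsilon$. If every node satisfies the assumptions of Lemma 3.1, one may take $\beta=C(\log2\omega_1)^{13d}$.*

The exponent $\beta$ does not depend on the target. Markov's inequality converts the theorem into a bound in norm.

**Corollary 5.1.** *Under the same assumptions, with probability at least $1-2\varepsilon$ over the construction of the tree, the error is at least $cN^{-\beta}$ on half of $\Omega$. On this event,*

$$\|f-s_{\rm SRT}\|_{L_q(\Omega)}\ge c\,(|\Omega|/2)^{1/q}N^{-\beta}\qquad(1\le q\le\infty).$$

**Remark 5.1.** The estimate in [19, Theorem 5.4] contains the final residual at the data, together with constants that depend on the leaf. Corollary 5.1 does not contradict that inequality. It shows that, in the setting above, its right side cannot be superalgebraically small on all leaves. The exponential convergence inferred from it therefore fails.

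### 5.3. Error estimates for SRFs

**Theorem 5.3.** *Theorem 5.2 and Corollary 5.1 hold for SRFs of $n_t$ trees, with constants that depend also on $n_t$.*

*Proof.* By Proposition 4.1, we may apply Theorem 5.1 to each $s^I$, with $2^{-n_t}\varepsilon$ in place of $\varepsilon$. Outside an event of probability $\varepsilon$, all the values in (4.1) differ from $f(x)$ by at least $cN^{-\beta}$. ∎

The forest was designed to suppress large errors near the boundaries of cells. Saturation affects most points of the domain, and no rule for discarding predictions removes it.

### 5.4. Complexity analysis

We now drop all restrictions on the data, the shape parameters and the centers, and restrict only the cost. Consider a fixed number $n_t$ of residual trees, each with at most $N$ leaves and $\mathcal O(\log N)$ Gaussians on every path. Their common refinement has a convex cell of volume at least $|\Omega|N^{-n_t}$. The next theorem therefore applies to any prediction of the form (4.1).

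**Theorem 5.4.** *Let $\Omega=[0,1]^d$. There is a function $f$ in the native space of $e^{-|x|^2}$ with the following property. For every integer $B\ge1$ there are $C$ and $N_0$ such that*

$$\sup_\Omega|f-s|\ge\exp\big(-C(\log N)^{1+1/d}\big)\qquad(N\ge N_0)$$

*whenever there are a convex set $\Omega'\subset\Omega$ with $|\Omega'|\ge N^{-B}$, and $B$ combinations of at most $B\log N$ Gaussians each, such that $s$ agrees with one of these combinations at each point of $\Omega'$.*

*Proof.* Let $t_\gamma$, $\gamma\in\mathbb N_0^d$, be independent and uniform in $[-1,1]$, and put

$$f(x)=e^{-|x|^2}\sum_\gamma t_\gamma\frac{x^\gamma}{\gamma!}.$$

Up to a common factor, the functions $e^{-|x|^2}(\sqrt2x)^\gamma/\sqrt{\gamma!}$ form an orthonormal basis of the native space [15]. So $f$ belongs to that space. Also $|f|\le e^d$ on $\Omega$. We show that $f$ has the required property almost surely. Taking real parts, we may assume that $s$ has real coefficients.

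Fix $B$. Put $\eta=N^{-B-1}$, $n=\lceil C(\log N)^{1/d}\rceil$, $\Gamma=\{0,\dots,n-1\}^d$ and $Q=n^d$. Choose $C$ so that $k:=\lfloor Q/2\rfloor\ge(d+2)B^2\log N$. The inradius of $\Omega'$ is at least its volume divided by its surface area, hence at least $N^{-B}/(2d)$. For large $N$, the set $\Omega'$ therefore contains a grid $x_0+\eta\Gamma$ with $x_0\in\eta\mathbb Z^d$.

Fix such a grid in $\Omega$. At $x_0+\eta\gamma$, a Gaussian term has the value $\alpha u^{\gamma\cdot\gamma}v^\gamma$, with $\alpha,u\in\mathbb R$ and $v\in\mathbb R^d$. Thus the vector of values of $s$ lies in the image of one of $B^Q$ fixed polynomial maps $\mathbb R^k\to\mathbb R^Q$ of degree at most $Cn^2$.

Put $\sigma=\eta^{2dn}$, and compare each coordinate with the multiples of $\sigma$ in $[-e^d-2,e^d+2]$. By the bound on sign patterns, each image meets at most $(Cn^2/\sigma)^{Q/2}$ half-open lattice cubes of side $\sigma$ in this range.

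Condition on the $t_\gamma$ with $\gamma\notin\Gamma$. The values of $f$ on the grid are an affine function of the remaining coefficients. By the Vandermonde formula, its determinant is at least $e^{-dQ}\eta^{dQ(n-1)/2}$. So the vector of values has density at most $(C\eta^{-dn/2})^Q$. The probability that some $s$ of the stated kind is within $\sigma$ of $f$ on the grid is at most

$$B^Q(Cn^2/\sigma)^{Q/2}(3\sigma)^Q(C\eta^{-dn/2})^Q\le(C'n\eta^{dn/2})^Q\le\eta^Q$$

for large $N$. There are at most $(2/\eta)^d$ grids, and $\sum_N(2/\eta)^d\eta^Q<\infty$. The Borel–Cantelli lemma completes the proof, since $\log(1/\sigma)\le C(\log N)^{1+1/d}$. ∎

## 6. Examples

In this section $\Omega=[0,1]^d$, and cells are halved in the coordinate directions in turn. The examples describe what residual trees can represent. Their coefficients are not those of the greedy least squares procedure, and they may be large. We use the familiar reduction of Gaussians on a grid to polynomials in an exponential variable [3].

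**Lemma 6.1.** *Let $R$ be holomorphic and bounded by $1$ in the unit polydisc, and let $0<\sigma\le1$ and $n\ge1$. There is a combination $G$ of the Gaussians $e^{-|x-\sigma\gamma|^2}$, $\gamma\in\{0,\dots,n-1\}^d$, such that $|R-G|\le(C_2\ell)^n$ in every concentric polydisc of radius $\ell\le1/16$. The constant $C_2$ depends only on $d$.*

*Proof.* These Gaussians span the functions $e^{-|x|^2}p(u)$, where $u_i=(e^{2\sigma x_i}-1)/(2\sigma)$ and $p$ has degree below $n$ in each variable. For $|u_i|\le1/4$ we have $|x_i|\le1/2$. So $e^{|x|^2}R$ is holomorphic in $u$ and bounded by $e^d$ there. Let $p$ be its Taylor polynomial of total degree $n-1$. If $|x_i|\le\ell$, then $|u_i|\le2\ell$, and the remainder is at most $e^d\sum_{k\ge n}(8\ell)^k$. ∎

### 6.1. Dependence on the number of centers

**Example 6.1.** Let $f$ be entire. Fix a dyadic number $\ell\le1/32$ with $2C_2\ell\le\ell^{1/2}$. At stage $b=1,2,\dots$, consider each dyadic cube of side $\ell^{b+1}$, with lower corner $x_0$. Apply Lemma 6.1 to the inherited residual in the variable $\ell^{-b}(x-x_0)$, with $\sigma=\ell/n$. This adds $n^d$ Gaussians with shape parameter $\ell^{-b}$ and centers in the cube.

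By induction, the new residual is at most $C_f\ell^{bn/2}$ in the polydisc of radius $2\ell^{b+1}$ about $x_0$, and this polydisc contains those needed at the next stage. If we stop when $\ell^{-b}=2^L$, the uniform error is at most $C_f2^{-nL/2}$.

The active terms of octaves at most $j$ are the same throughout each dyadic cube of side $\ell2^{-j}$. So the expansion is $Cn^d$-stationary, with $C$ depending only on $d$. Hence $K^{13}$ in Theorem 5.1 cannot be replaced by $o(K^{1/d})$.

### 6.2. Unrestricted shape parameters

**Example 6.2.** Let $f$ be entire, as every function in a Gaussian native space is. Take the tree with $N=2^{dL}$ leaves, and put $\ell=2^{-\lfloor L/2\rfloor}$ and $n=\lfloor(L/2)^{1/d}\rfloor$. On each dyadic cube of side $\ell$, apply Lemma 6.1 about its lower corner, with $\sigma=\ell/n$.

At least $n^d$ generations lie below this cube. Assign the $k$th Gaussian term to all its descendants in the $k$th generation. Every node then has at most one Gaussian, with $\delta=1$ and center in $\Omega$. For large $N$,

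$$\sup_\Omega|f-s|\le C_f(C_2\ell)^n\le\exp\big(-c(\log N)^{1+1/d}\big).$$

So Theorem 5.4 is sharp up to the constant in the exponent. The example also shows that a bound on the number of centers per node does not by itself cause saturation.

### 6.3. Exceptional targets

**Example 6.3.** Let $f\in\mathcal E$, with all its shape parameters above $1$, as in the normalization of Definition 3.1. A polynomial times a Gaussian is a combination of derivatives of that Gaussian with respect to its center. Replacing these derivatives by finite differences approximates $f$ uniformly, to any accuracy, with a bounded number of terms.

Taken to be active on all of $\Omega$, these terms form $K$-stationary expansions with fixed $K$ and $L$. Thus the exclusion of $\mathcal E$ in Theorem 5.1 is necessary.

## 7. Conclusions

On quasi-uniform data, Gaussian SRTs and SRFs with a fixed shape factor and bounded numbers of trees and of centers per node converge at most algebraically for every real-analytic target outside $\mathcal E$. Better coefficients, better centers within the cells and later stopping do not change this. Freeing the shape parameters and centers raises the attainable rate on a cube to $\exp(-c(\log N)^{1+1/d})$. With $\mathcal O(\log N)$ Gaussians per prediction, this is optimal for native space targets.

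We have not determined the best algebraic order for $K$-stationary expansions. It lies between constant multiples of $K^{1/d}$ and $K^{13}$. The constants in our upper bound on the order are large, and the constant $c$ in Theorem 5.1 is not effective. The inverse multiquadric version of the method, and saturation on data that are not quasi-uniform, are not treated here.

## References

[1] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov, Estimating the number of real zeros of linear combinations of radicals of polynomials, arXiv:2609.02871.

[2] D. Darrow, Sharp Gaussian approximation on the line, arXiv:2612.31705.

[3] R. B. Platte, T. A. Driscoll, Polynomials and potential theory for Gaussian radial basis function interpolation, SIAM J. Numer. Anal. 43 (2005).

[4] T. Hangelbroek, A. Ron, Nonlinear approximation using Gaussian kernels, J. Funct. Anal. 259 (2010).

[5] S. Hubbert, J. Levesley, Convergence of multilevel stationary Gaussian convolution, arXiv:1711.10803.

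[6] P. Koiran, N. Portier, S. Tavenas, A Wronskian approach to the real τ-conjecture, J. Symbolic Comput. 68 (2015).

[7] J. Levesley, S. Hubbert, Convergence of multilevel stationary Gaussian quasi-interpolation, arXiv:1609.02457.

[8] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1980.

[9] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[10] V. Maz'ya, G. Schmidt, *Approximate Approximations*, American Mathematical Society, 2007.

[11] R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, SIAM Rev. 53 (2011).

[12] R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris 316 (1993).

[13] G. Pólya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, Trans. Amer. Math. Soc. 24 (1922).

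[14] C. Rieger, B. Zwicknagl, Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning, Adv. Comput. Math. 32 (2010).

[15] I. Steinwart, D. Hush, C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, IEEE Trans. Inform. Theory 52 (2006).

[16] M. Voorhoeve, A. J. van der Poorten, Wronskian determinants and the zeros of certain functions, Indag. Math. 37 (1975).

[17] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).

[18] T. Wenzel, Sharp inverse statements for kernel approximation: Superconvergence and saturation, arXiv:2601.01808.

[19] X. Xu, X. Luo, Sparse residual tree and forest, arXiv:1902.06443.
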